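# Universal Route Layers: How a Deterministic Diffusion Sampler Switches Between Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Near an isolated regular tie between two clean-data routes, a Gaussian denoiser has a logistic layer of width $O(\sigma^2)$. We show that the probability flow produces this configuration by itself. Take any data law of bounded support, in any dimension, and a random segment of initial states. Every trajectory starting on the segment obeys a dichotomy outside a small set of noise levels: either its posterior variance is small, or it sits in a logistic layer between two points. The bound is non-asymptotic and depends on the data only through diameter and Gaussian width. We also determine the layer of the complete sampler, which belongs to an explicit one-parameter family and is not logistic. At the route boundaries of a fixed data law, its profile is $\frac12(1+s/\sqrt{4+s^2})$ and its width is $\exp\{-(D^2+o(1))/(8\sigma^2)\}$, where $D$ is the distance between the competing points.

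## 1 Introduction

Move the initial state of a deterministic diffusion sampler along a line. For a while the output stays a picture of a cat. Then it becomes a dog. What does the sampler do at the switch, and how much does the answer depend on the data?

*Tropical Diffusion Dynamics* (Anonymous, 2026), abbreviated TDD below, gives a local answer. Suppose that exactly two routes tie and that each has a unique nearest clean point. As the noise variance $q=\sigma^2$ vanishes, the posterior covariance becomes rank one and the denoiser develops a logistic layer (TDD, Propositions 1 and 11). The between-route covariance determines route sensitivity, a component of flow strain, and the rate of information gain (TDD, Theorem 2).

Two questions remain. First, the regular tie is an assumption. Trajectories on a route boundary form a null set, and the flow might steer them into junctions or irregular parts of the geometry. Second, the logistic profile describes one denoiser evaluation. TDD's formula for the remaining flow (Theorem 3) is infinitesimal and contains the unknown transported direction. We answer both questions for the exact flow.

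Our contributions are as follows.

1. **We derive the two-point geometry.** Along a random probe, large posterior variance forces a logistic layer at all but a small set of noise levels. We assume no smoothness, separation, uniqueness of nearest points, or lower bound on masses.
2. **We find the nonlinear layer of the whole sampler.** Its shape depends only on one posterior weight. Its logarithmic gain is half the integrated covariance trace, up to a controlled error.
3. **We identify the limit at route boundaries.** The weights balance, the terminal profile becomes algebraic, and the route-information tensor gives the exponential sensitivity rate of the sampler.

## 2 Related Work

**Static layers.** TDD is the closest work. Sarkar (2026) obtains the binary profile from Burgers' equation. Bozorgnia (2026) describes the Bayes interface and its transition layer for two convexly separated classes, and analyzes flow basins for two and three atoms. These results begin with a specified geometry. We begin with an arbitrary law and determine which geometry the trajectories encounter.

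**Terminal dynamics.** For finitely many atoms, Baptista et al. (2025) prove late-time capture, Pierret et al. (2026) study the topology of terminal cells, and Biccari et al. (2026) describe the limiting dynamics inside Voronoi cells and at ties. *Distribution-Free Regularity Bounds for Diffusion Models* (2026) treats arbitrary laws, with estimates that hold with high probability over states or trajectories. Our statement holds simultaneously at every point of a random segment, so it includes the boundary trajectories.

**Borrowed tools.** Integrating covariance to bound a flow Jacobian goes back to Kim and Milman (2012) and Mikulincer and Shenfeld (2023). Our monotone quantity is related to the heat-equation quantity of Ni (2004), and its use is analogous to monotonicity along the distance flow of Lieutier (2004). We also use the Wills-functional inequality (McMullen, 1991; Vitale, 1996), tilt estimates of self-concordant type (Bach, 2010), the selection of good times due to Pliss (1972), and linearization in the manner of Koenigs (1884).

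## 3 Layers Along the Probability Flow

We first bound how fast a posterior can change and how much of its variance can lie off one line. Together, these bounds give the main theorem. All proofs are in Appendix A.

### 3.1 The sampler and its probes

Let $X\sim\Pi_0$ have compact support $S\subset\mathbb R^d$, rescaled so that $\operatorname{diam}S\le1$. Let $Z\sim\mathcal N(0,I_d)$ be independent of $X$. The Gaussian width of $S$ is
$$w=\mathbb E\sup_{x\in S}\langle x,Z\rangle\le\sqrt d .$$
Write $\nu_{y,q}$ for the law of $X$ given $X+\sqrt qZ=y$.

We use the signal-to-noise ratio $\gamma=1/q$ as time. Along a trajectory $y_\gamma$, let $\nu_\gamma$, $m_\gamma$ and $\Sigma_\gamma$ denote the posterior, its mean and its covariance. The probability flow is
$$\frac{dy_\gamma}{d\gamma}=\frac{v_\gamma}{2\gamma},\qquad v_\gamma=m_\gamma-y_\gamma .$$
For the normalized state $z_\gamma=\sqrt\gamma\,y_\gamma$, this reads
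$$\frac{dz_\gamma}{d\sqrt\gamma}=m_\gamma,\qquad \nu_\gamma(dx)\propto e^{\sqrt\gamma\langle x,z_\gamma\rangle-\gamma|x|^2/2}\,\Pi_0(dx).\tag{1}$$

The flow starts at any $\gamma_0\ge0$ from a *seed* $z=z_{\gamma_0}$. The case $\gamma_0=0$ is sampling from pure noise. The field in (1) is smooth and bounded, so $z\mapsto z_\gamma$ is a diffeomorphism. Its Jacobian satisfies
$$\frac{dJ_\gamma}{d\gamma}=\tfrac12\Sigma_\gamma J_\gamma,\qquad J_{\gamma_0}=I.\tag{2}$$

Fix a unit vector $u$. The *random probe* is the segment
$$\mathcal P=\{\sqrt{\gamma_0}X+Z+pu:\ |p|\le1\}.$$
Its center has the sampler's own initial law.

### 3.2 Every trajectory has a finite Fisher budget

TDD's tensor measures Fisher information in the state variable. We need the Fisher information of the posterior in time:
$$\chi_\gamma=\partial_\gamma\log\frac{d\nu_\gamma}{d\Pi_0},\qquad \mathcal A_\gamma=\operatorname{Var}_{\nu_\gamma}(\chi_\gamma).$$

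**Proposition 1 (Pathwise dissipation).** *Along every trajectory,*
$$\frac d{d\gamma}\Big(\operatorname{tr}\Sigma_\gamma+\tfrac12|v_\gamma|^2\Big)=-2\mathcal A_\gamma-\frac{|v_\gamma|^2}{2\gamma}.\tag{3}$$
*Suppose that the seed satisfies*
$$z=\sqrt{\gamma_0}\,x_0+\zeta,\qquad x_0\in S,\qquad \sup_{x,x'\in S}\langle\zeta,x-x'\rangle\le B,\qquad B\ge1.\tag{4}$$
*Then $\int_{\max(\gamma_0,B^2)}^\infty\mathcal A_\gamma\,d\gamma\le2$.*

The function $\chi_\gamma$ is a quadratic whose level sets are spheres. Small $\mathcal A_\gamma$ therefore has two effects: the posterior changes slowly, and it lies near a sphere.

### 3.3 A random probe captures almost all strain

Define the variance orthogonal to the transported probe, and its integral, by
$$n_\gamma=\frac{J_\gamma u}{|J_\gamma u|},\qquad r_\gamma=\operatorname{tr}\Sigma_\gamma-n_\gamma^\top\Sigma_\gamma n_\gamma,\qquad \mathcal D_\gamma=\frac12\int_{\gamma_0}^\gamma r .$$
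By (2),
$$\mathcal D_\gamma=\frac12\int_{\gamma_0}^\gamma\operatorname{tr}\Sigma-\log|J_\gamma u|=\log\frac{\det J_\gamma}{|J_\gamma u|}.\tag{5}$$
Both $\mathcal D_\gamma$ and $|J_\gamma u|$ are nondecreasing.

**Proposition 2 (Strain away from the probe).** *For every $\Gamma\ge\gamma_0$, integration along $\mathcal P$ gives*
$$\mathbb E\int_{-1}^1e^{\mathcal D_\Gamma}|J_\Gamma u|\,dp\le2\exp\Big(\min\big\{d\log(1+\sqrt\Gamma),\ w\sqrt\Gamma\big\}\Big).$$

The measure $|J_\Gamma u|\,dp$ is arclength on the image of the probe. A route boundary occupies very few seeds but a long piece of this image, so the estimate controls boundary trajectories too.

### 3.4 Persistent ambiguity forces a universal layer

A line meets a sphere in at most two points. The main theorem makes this consequence of the two propositions precise. For $\omega\in(0,1)$, put
$$\Lambda_\omega(\ell)=\frac{\omega e^\ell}{\omega e^\ell+1-\omega},\qquad \Psi_\omega(\ell)=e^{\omega\ell}-e^{-(1-\omega)\ell}.$$
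The first function is logistic. The second is an increasing bijection of $\mathbb R$. Let $\mathsf d_2$ denote quadratic Wasserstein distance.

**Theorem 3 (Universal local and terminal layers).** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, with the following property. Let $d$, $\Pi_0$, $\gamma_0$ and $u$ be as above. Let $\Gamma\ge\max(2,\gamma_0)$ and $\delta\in(0,1)$, and set*
$$N=\min\{d\log\Gamma,\ w\sqrt\Gamma\}+\log(\Gamma/\delta).$$
*With probability at least $1-\delta$, every seed $z\in\mathcal P$ has an exceptional set $\mathcal E_z$ of Lebesgue measure at most $C_\varepsilon N$ for which the following holds.*

*Suppose that $\gamma=1/q\in[\gamma_0,\Gamma]\setminus\mathcal E_z$ and $\operatorname{tr}\Sigma_\gamma>\varepsilon$. Then there are a weight $\omega\in(0,1)$ and points $x_\pm$, with $x_+-x_-=Dn$, $|n|=1$ and $0<D\le2$, such that, writing*
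$$\mu[p]=p\,\delta_{x_+}+(1-p)\,\delta_{x_-},\qquad h=\frac1{D\sqrt\gamma\,|J_\gamma u|},$$
*we have three conclusions.*

**(a) Local layer.** *For all $|\xi|\le1/\varepsilon$,*
$$\mathsf d_2\Big(\nu_{y_\gamma+q\xi,\,q},\ \mu\big[\Lambda_\omega(D\langle n,\xi\rangle)\big]\Big)\le\varepsilon .$$

**(b) Terminal layer.** *For all $|s|\le1/\varepsilon$, the state $\tilde y$ reached at time $\gamma$ from the seed $z+shu$ satisfies*
$$\Big|\frac{\tilde y-y_\gamma}q-\frac{\Psi_\omega^{-1}(s)}D\,n\Big|\le\varepsilon,\qquad \mathsf d_2\Big(\nu_{\tilde y,q},\ \mu\big[\Lambda_\omega(\Psi_\omega^{-1}(s))\big]\Big)\le\varepsilon .$$

**(c) Gain.**
$$0\le\frac12\int_{\gamma_0}^\gamma\operatorname{tr}\Sigma-\log|J_\gamma u|\le C_\varepsilon N .$$

The denoiser's derivative is $\Sigma/q$. Part (a) therefore gives the rank-one derivative, the width of order $q/D$, and the peak sensitivity near $D^2/(4q)$ that TDD obtains under its regularity assumptions. Part (b) describes the entire nonlinear flow across the layer. Part (c) removes the transported direction from TDD's gain formula.

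In fixed dimension, the exceptional set occupies $O(\log\Gamma)$ of the interval $[0,\Gamma]$. For $M$ atoms in any dimension, $w\le\sqrt{2\log M}$. At fixed $\varepsilon$ and $\delta$, the exceptional fraction then vanishes once $\Gamma\gg\log M$, whatever the positions and weights of the atoms.

## 4 Terminal Route Boundaries

### 4.1 The route tensor determines the limiting layer

Now fix the data law. For statements about routes, suppose that $S$ is a finite union of disjoint compact route supports $S_a$ at mutual distance at least $\Delta>0$. Say that a seed *reaches route $a$* if $\limsup_{\gamma\to\infty}\operatorname{dist}(y_\gamma,S_a)<\Delta/2$.

Let $W_a(y,q)=\nu_{y,q}(S_a)$ and $\mathcal I_R=\sum_aW_a\nabla\log W_a\nabla\log W_a^\top$. By TDD's Theorem 2, $q^2\mathcal I_R$ is the between-route part of the posterior covariance. Its expected trace is twice the derivative in $\gamma$ of the mutual information between route and observation.

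**Theorem 4 (Balanced layers at zero noise).** *Fix $\Pi_0$, $\gamma_0$ and $u$.*

1. *For every seed, $\rho=\lim_{\gamma\to\infty}\operatorname{dist}(y_\gamma,S)$ exists, $v_\gamma\to0$, and $\operatorname{tr}\Sigma_\gamma\to\rho^2$. Every segment whose endpoints reach different routes contains a seed with $\rho\ge\Delta/2$.*

2. *On almost every line parallel to $u$, every seed with $\rho>0$ satisfies*
$$\lim_{q\downarrow0}q\log|J_{1/q}u|=\frac{\rho^2}2 .\tag{6}$$
*For each $\varepsilon$, conclusions (a) and (b) hold there with $\omega=\frac12$, $D=2\rho$ and $x_\pm=y_\gamma\pm\rho n$, outside a set of times whose measure in $[0,\Gamma]$ is $O(\log\Gamma)$.*

3. *Suppose also that $z+pu$ reaches route $a$ and $z-pu$ reaches route $b\ne a$ for all small $p>0$. Then, outside such a set of times and for $|s|\le1/\varepsilon$,*
$$\big\|q^2\mathcal I_R(y_\gamma,q)-\rho^2nn^\top\big\|\le\varepsilon,\qquad \Big|W_a(\tilde y,q)-\frac12\Big(1+\frac s{\sqrt{4+s^2}}\Big)\Big|\le\varepsilon .\tag{7}$$

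The terminal 10–90% width is thus approximately $16h/3$, where $h=\exp\{-(D^2+o(1))/(8q)\}$. The profile has tails of order $s^{-2}$, whereas logistic tails are exponential. At a crossing as in part 3, the information-rate integrand $\frac12q^2\operatorname{tr}\mathcal I_R$ approaches the exponent in (6) along the nonexceptional times.

### 4.2 What the statement cannot omit

**Some probes must be excluded.** Put equal masses at the vertices of an equilateral triangle centered at the origin. The zero seed keeps a uniform three-point posterior forever.

**The threshold $\Gamma\gg w^2$ has the correct order.** Let $\Pi_0$ be uniform on $\{\pm1/(2\sqrt d)\}^d$, so that $w^2=d/(2\pi)$. Take $\gamma_0=0$ and $u=e_1$. For $\gamma\le d$, equation (1) shows that coordinate $i\ge2$ has posterior variance at least $(4d)^{-1}\operatorname{sech}^2(|Z_i|/2+1/4)$. Hence, with probability tending to one, $\operatorname{tr}\Sigma_\gamma$ exceeds an absolute constant on the whole probe, while $\|\Sigma_\gamma\|\le1/(4d)$. Conclusion (a) would imply $\operatorname{tr}\Sigma_\gamma-\|\Sigma_\gamma\|\le\varepsilon^2$. For small $\varepsilon$ and large $d$, all of $(0,d]$ is therefore exceptional.

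**Unequal weights occur in the uniform theorem.** Give the atoms $-\frac12,0,\frac12$ masses $\frac{1-\alpha}2,\alpha,\frac{1-\alpha}2$. The one-dimensional flow preserves quantiles. With $\bar\Phi$ the Gaussian upper tail, the trajectory separating $0$ from $\frac12$ satisfies
$$\alpha\bar\Phi(z_\gamma)=\tfrac{1-\alpha}2\big[\bar\Phi(\sqrt\gamma/2-z_\gamma)-\bar\Phi(\sqrt\gamma/2+z_\gamma)\big].$$
Let $\gamma=k\log(1/\alpha)$ with $k>8$, and let $\alpha\to0$. Mills' ratio gives $y_\gamma\to\frac14-\frac2k$, and the posterior weight of the middle atom tends to $\frac12-\frac4k$.

## 5 Conclusion

The two-point logistic layer is a consequence of the exact sampling dynamics for arbitrary bounded data. The flow converts it into a terminal layer with an explicit shape, whose width is set by the accumulated posterior variance.

The constant $C_\varepsilon$ is not explicit, and learned scores are not covered. Our results concern states reached from probes, so TDD's local proposition remains the relevant statement at a prescribed regular tie. We do not determine whether the exceptional times in Theorem 4 can always be removed.

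## Appendix A: Proofs

### A.1 Posterior calculus

Let $\nu$ be a law on $S$ with covariance $\Sigma$. Write $M(\xi)$ and $\Sigma(\xi)=DM(\xi)$ for the mean and covariance of its normalized tilt by $e^{\langle\xi,x\rangle}$. Moving $y$ to $y+q\xi$ tilts the posterior in exactly this way.

The tilted density lies between $e^{-|\xi|}$ and $e^{|\xi|}$. A variance is a minimum of mean squared deviations, so
$$e^{-|\xi|}\Sigma\preceq\Sigma(\xi)\preceq e^{|\xi|}\Sigma .$$
For $|\xi|\le1$, it follows that
$$\begin{gathered}\|\Sigma(\xi)-\Sigma\|\le2|\xi|\operatorname{tr}\Sigma,\qquad |\operatorname{tr}\Sigma(\xi)-\operatorname{tr}\Sigma|\le2|\xi|\operatorname{tr}\Sigma,\\ |M(\xi)-M(0)-\Sigma\xi|\le|\xi|^2\operatorname{tr}\Sigma .\end{gathered}\tag{8}$$

Under (4), integrating (1) gives a point $c_\gamma\in\operatorname{conv}S$ with
$$z_\gamma=\zeta+\sqrt\gamma\,c_\gamma,\qquad v_\gamma=m_\gamma-c_\gamma-\zeta/\sqrt\gamma .\tag{9}$$

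*Proof of Proposition 1.* Dots denote time derivatives. The posterior is proportional to $e^{\langle x,\gamma y\rangle-\gamma|x|^2/2}\Pi_0(dx)$, and the derivative of $\gamma y$ is $(y+m)/2$. Since $\chi$ has posterior mean zero,
$$-2\chi(x)=|x-m|^2+\langle v,x-m\rangle-\operatorname{tr}\Sigma .\tag{10}$$
Moreover $\dot m=\operatorname{Cov}(X,\chi)$ and $\operatorname{tr}\dot\Sigma=\operatorname{Cov}(|X-m|^2,\chi)$. For $H=\operatorname{tr}\Sigma+|v|^2/2$, we obtain
$$\dot H=\operatorname{Cov}\big(|X-m|^2+\langle v,X\rangle,\chi\big)-\langle v,\dot y\rangle=-2\mathcal A-\frac{|v|^2}{2\gamma}.$$

Put $G=\gamma|v|^2-|\zeta|^2$. By (9), $-2B\sqrt\gamma\le G\le\gamma+2B\sqrt\gamma$. The function
$$\tilde H=H-\frac{|\zeta|^2}{2\gamma}=\operatorname{tr}\Sigma+\frac G{2\gamma}$$
has derivative $-2\mathcal A-G/(2\gamma^2)\le-2\mathcal A+B\gamma^{-3/2}$. Since $\operatorname{tr}\Sigma\le\frac12$, we have $\tilde H\le2$ at $\gamma_*=\max(\gamma_0,B^2)$. Also $\liminf\tilde H\ge0$. Integration gives $2\int_{\gamma_*}^\infty\mathcal A\le2+2B/\sqrt{\gamma_*}\le4$. ∎

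### A.2 The probe estimate

*Proof of Proposition 2.* By (5), the integrand is $\det J_\Gamma$. Fix $X$ and $p$, and let $K=\sqrt\Gamma\operatorname{conv}S$. Equation (9) gives $|Z|\ge\operatorname{dist}(z_\Gamma-pu,K)$. Changing variables from $Z$ to $z_\Gamma$ yields
$$\mathbb E_Z\det J_\Gamma\le\mathcal V(K):=(2\pi)^{-d/2}\int e^{-\operatorname{dist}(x,K)^2/2}\,dx .$$
The Wills-functional inequality (McMullen, 1991; Vitale, 1996) states that $\mathcal V(K)\le\exp(\mathbb E\sup_{x\in K}\langle x,Z\rangle)$ for every compact convex $K$. Here this bound is $e^{w\sqrt\Gamma}$. The set $K$ also lies in a cube of side $\sqrt\Gamma$, for which $\mathcal V=(1+\sqrt{\Gamma/(2\pi)})^d$. Integrate over $X$ and $p$. ∎

### A.3 Regular times have the universal profile

For a seed satisfying (4), call $\gamma$ *$\eta$-regular* if

- **(R1)** $\gamma-1/\eta\ge\max(\gamma_0,B^2/\eta^2)$;
- **(R2)** $r_\gamma\le\eta$, $\mathcal A_\gamma\le\eta$, and $\int_{\gamma-1/\eta}^\gamma\mathcal A\le\eta^2$;
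- **(R3)** $\int_\tau^\gamma r\le\frac13\int_\tau^\gamma\operatorname{tr}\Sigma$ for every $\tau\in[\gamma_0,\gamma]$.

**Lemma 5.** *For each $\varepsilon\in(0,1)$ there is $\eta\in(0,\frac12]$, depending only on $\varepsilon$, with the following property. Suppose that $\gamma$ is $\eta$-regular for $z'$ and that $\operatorname{tr}\Sigma_\gamma(z')\ge\varepsilon/2$. Suppose also that $z\in z'+\mathbb Ru$ satisfies*
$$\sqrt\gamma\int_{[z',z]}|J_\gamma u|\,dp\le\eta .\tag{11}$$
*Then conclusions (a) and (b) of Theorem 3 hold at $(z,\gamma)$, and $\mathcal D_\gamma(z)\le\mathcal D_\gamma(z')+1$.*

*Proof.* Fix $\varepsilon$ and let $\eta\to0$. Every $o(1)$ below is uniform over dimensions, laws, seeds and times satisfying the hypotheses. Unmarked quantities refer to $z'$.

**Step 1: two points.** At time $\gamma$, put $n=n_\gamma$. Under the posterior, write $X-m=Vn+X_\perp$ with $X_\perp\perp n$. Set
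$$\lambda=\mathbb EV^2,\qquad\kappa=\langle m-c_\gamma,n\rangle .$$
Then $|\kappa|\le1$ and $\mathbb E|X_\perp|^2=r_\gamma\le\eta$. For small $\eta$, we have $\varepsilon/4\le\lambda\le\frac12$. Substituting (9) into (10) gives
$$\|V^2+\kappa V-\lambda\|_{L^2}\le2\sqrt{\mathcal A_\gamma}+2\sqrt{r_\gamma}+B/\sqrt\gamma\le5\sqrt\eta .$$

The quadratic has roots $V_-<0<V_+$, separated by $D=\sqrt{\kappa^2+4\lambda}\in[\sqrt\varepsilon,\sqrt3]$. Its absolute value is at least $D/2$ times the distance to the nearer root. Hence $X$ is within $o(1)$ in $L^2$ of the nearer of the points $x_\pm=m+V_\pm n$. Since $\mathbb EV=0$, the probability that $x_+$ is nearer equals $\omega+o(1)$, where
$$\omega=-V_-/D,\qquad\omega(1-\omega)=\lambda/D^2\ge\varepsilon/12 .$$
A bounded tilt preserves concentration near these two points. It multiplies their odds by $e^{D\langle n,\xi\rangle}+o(1)$. Thus (a) holds at $z'$ with error $o(1)$, uniformly on every bounded range of $\xi$.

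**Step 2: the early history is linear.** Let $h'=1/(D\sqrt\gamma|J_\gamma u|)$ and $|s|\le1+1/\varepsilon$. Let $\tilde z_\tau$ start from $z'+sh'u$. For $\tau\in[\gamma_0,\gamma]$, define
$$\xi_\tau=\sqrt\gamma(\tilde z_\tau-z'_\tau),\qquad L_\tau=\frac sD\frac{J_\tau u}{|J_\gamma u|},\qquad E_\tau=\exp\Big(-\frac12\int_\tau^\gamma\operatorname{tr}\Sigma\Big).$$
Put $\beta=\sqrt{\tau/\gamma}\le1$, and let $M_\tau$ be the tilted mean of $\nu_\tau$. Then $\xi_{\gamma_0}=L_{\gamma_0}$ and
$$\dot\xi=\frac{M_\tau(\beta\xi)-M_\tau(0)}{2\beta},\qquad\dot L=\tfrac12\Sigma L,\qquad\dot E=\tfrac12(\operatorname{tr}\Sigma)E .\tag{12}$$

Let $A=(1+1/\varepsilon)/\sqrt\varepsilon$. Condition (R3) gives
$$\frac{|J_\tau u|}{|J_\gamma u|}\le E_\tau^{2/3},\qquad|L_\tau|\le AE_\tau^{2/3}.\tag{13}$$
Set $f=|\xi-L|/E$. As long as $|\xi|\le1$, equations (8), (12) and (13) imply, almost everywhere,
$$\dot f\le\frac{\dot E\,|\xi|^2}{E^2}\le2\dot E\,(A^2E^{-2/3}+f^2).$$
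As long as also $f\le1$, integration gives $f\le8A^2E^{1/3}$. When $E\le E_0:=(16A^2)^{-3}$, this yields $f\le\frac12$ and $|\xi|\le2AE^{2/3}<1$. By continuity,
$$|\xi_\tau-L_\tau|\le8A^2E_\tau^{4/3},\qquad|\xi_\tau|\le2AE_\tau^{2/3}\qquad\text{whenever }E_\tau\le E_0 .\tag{14}$$

**Step 3: the last window is integrable.** Fix $T$. Errors $o(1)$ may now depend on $T$, while constants in $O(\cdot)$ depend only on $\varepsilon$. For $\tau\in[\gamma-T,\gamma]$ and small $\eta$, condition (R2) gives
$$\|\nu_\tau-\nu_\gamma\|_{\rm TV}\le\int_\tau^\gamma\sqrt{\mathcal A}\le\eta\sqrt T .$$
Condition (R1) gives $\beta=1+o(1)$. On this window, therefore, $\Sigma_\tau=\lambda nn^\top+o(1)$ and $\operatorname{tr}\Sigma_\tau=\lambda+o(1)$. Solving the last two equations of (12) backward gives
$$E_{\gamma-T}=e^{-\lambda T/2}+o(1),\qquad L_{\gamma-T}=\frac sDe^{-\lambda T/2}n+o(1).$$
For $T$ large in terms of $\varepsilon$, estimate (14) applies and yields
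$$\xi_{\gamma-T}=\frac sDe^{-\lambda T/2}n+O(e^{-2\lambda T/3})+o(1).\tag{15}$$

On the window $|\dot\xi|\le1$, so $|\xi|\le1+T$. Put $\ell=D\langle n,\xi\rangle$. Step 1 turns (12) into
$$\dot\xi=\frac D2\big(\Lambda_\omega(\ell)-\omega\big)n+o(1).$$
By (15), the component of $\xi_\gamma$ orthogonal to $n$ is $O(e^{-2\lambda T/3})+o(1)$. Direct differentiation shows that
$$\Psi_\omega'(\ell)\big(\Lambda_\omega(\ell)-\omega\big)=\omega(1-\omega)\Psi_\omega(\ell).$$
Consequently $\frac d{d\tau}\Psi_\omega(\ell)=\frac\lambda2\Psi_\omega(\ell)+o(1)$. Since $\Psi_\omega(\ell)=\ell+O(\ell^2)$ near zero, (15) gives
$$\Psi_\omega(\ell_\gamma)=s+O(e^{-\lambda T/6})+o(1).$$
Also $\Psi_\omega'\ge\min(\omega,1-\omega)\ge\varepsilon/12$. Let first $\eta\to0$ and then $T\to\infty$. Uniformly in the allowed $s$, we obtain
$$\xi_\gamma=\Psi_\omega^{-1}(s)\,n/D+o(1).\tag{16}$$
The left side is the difference of the two states $y$, divided by $q$.

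**Step 4: recentering at $z$.** Write $z=z'+s_0h'u$. By (11), every seed between $z'$ and $z$ has $|\xi_\tau|\le\eta$ for all $\tau\le\gamma$. If $|s_0|\ge s_1$ for a fixed $s_1\in(0,1]$, this contradicts (16) at $s=\pm s_1$ once $\eta$ is small. Thus $s_0=o(1)$.

For the trajectory of $z$ and small $\eta$, estimate (14) now gives $|\xi|\le\min(\eta,2AE^{2/3})$ at all times. By dominated convergence,
$$I_\eta:=\int_0^1\min(\eta,2AE^{2/3})E^{-4/3}\,dE\longrightarrow0 .$$
Define
$$f_1(\tau)=\frac{|J_\tau(z)u-J_\tau(z')u|}{E_\tau|J_\gamma(z')u|}.$$
Equations (2), (8) and (13) give $\dot f_1\le2\dot E\,|\xi|E^{-4/3}(1+f_1)$. Hence $\log(1+f_1(\gamma))\le2I_\eta$. Similarly,
$$\int_{\gamma_0}^\gamma|\operatorname{tr}\Sigma_\tau(z)-\operatorname{tr}\Sigma_\tau(z')|\,d\tau\le4I_\eta .$$
It follows that $h/h'=1+o(1)$ and, by (5), that $\mathcal D_\gamma(z)-\mathcal D_\gamma(z')=o(1)$.

The posterior at $z$ is a tilt of size at most $\eta$ of the posterior at $z'$. Step 1 therefore gives (a) at $z$. Finally, $z+shu=z'+(s+o(1))h'u$, so (16) and Step 1 give (b). Choose $\eta$ so that all errors are below $\varepsilon$. ∎

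### A.4 Counting the exceptional times

*Proof of Theorem 3.* Take $\eta$ from Lemma 5. The function $Z\mapsto\sup_{x,x'\in S}\langle Z,x-x'\rangle$ is 1-Lipschitz and has mean $2w$. By Gaussian concentration, with probability at least $1-\delta/2$, every seed of $\mathcal P$ satisfies (4) with
$$B=1+2w+\sqrt{2\log(2/\delta)} .$$
Set
$$N_0=\min\{d\log(1+\sqrt\Gamma),w\sqrt\Gamma\}+\log\frac{4\sqrt\Gamma}{\eta\delta}\le C_\varepsilon N .$$
By Proposition 2 and Markov's inequality, with probability at least $1-\delta/2$,
$$\sqrt\Gamma\int_{-1}^1\mathbf 1\{\mathcal D_\Gamma>N_0\}\,|J_\Gamma u|\,dp\le\eta .\tag{17}$$

Assume both events and fix $z\in\mathcal P$. Since $|J_\Gamma u|\ge1$, the closed subset $\{\mathcal D_\Gamma\le N_0\}$ of $\mathcal P$ is nonempty. Let $z'$ be a point of it nearest to $z$. By (17) and monotonicity of $|J_\gamma u|$, condition (11) holds for every $\gamma\le\Gamma$. In particular, $\operatorname{tr}\Sigma_\gamma(z)>\varepsilon$ implies $\operatorname{tr}\Sigma_\gamma(z')\ge e^{-\eta}\varepsilon\ge\varepsilon/2$.

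Let $\mathcal E_z$ consist of those $\gamma\in[\gamma_0,\Gamma]$ that have $\operatorname{tr}\Sigma_\gamma(z')\ge\varepsilon/2$ and are not $\eta$-regular for $z'$. At times outside $\mathcal E_z$ with $\operatorname{tr}\Sigma_\gamma(z)>\varepsilon$, Lemma 5 and (5) give (a), (b) and (c). It remains to bound the measure of $\mathcal E_z$, using $\int_{\gamma_0}^\Gamma r\le2N_0$ along $z'$.

Condition (R1) fails on measure at most $1/\eta+\min(\Gamma,B^2/\eta^2)$. This is at most $C_\varepsilon N$, because $\min(\Gamma,w^2)\le\min(d,w\sqrt\Gamma)$.

Among times satisfying (R1), the three conditions in (R2) fail on measures at most $2N_0/\eta$, $2/\eta$ and $2/\eta^3$. This follows from Markov's inequality, Proposition 1 and Fubini's theorem.

For (R3), let $F(\gamma)=\int_{\gamma_0}^\gamma(\frac13\operatorname{tr}\Sigma-r)$. The condition fails exactly on the relatively open set $O\subset[\gamma_0,\Gamma]$ where $F$ lies below its running maximum. The increment of $F$ over each component of $O$ is nonpositive. Hence
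$$\int_O\operatorname{tr}\Sigma\le3\int_Or\le6N_0 .$$
The part of $O$ with $\operatorname{tr}\Sigma\ge\varepsilon/2$ has measure at most $12N_0/\varepsilon$. Summing the bounds finishes the proof. ∎

### A.5 The zero-noise limit

*Proof of Theorem 4.* **Part 1.** Define
$$U_\gamma=-\frac1\gamma\log\int e^{-\gamma|x-y_\gamma|^2/2}\,\Pi_0(dx).$$
Uniformly over bounded sets of seeds,
$$\operatorname{dist}(y,S)^2\le\mathbb E_{\nu_\gamma}|X-y|^2=\operatorname{tr}\Sigma+|v|^2\le2U\le\operatorname{dist}(y,S)^2+o(1).\tag{18}$$
The middle inequality is $\mathrm{KL}(\nu_\gamma\|\Pi_0)\ge0$. For the last, restrict the integral to a small ball around a nearest support point. By compactness, balls of a fixed radius centered in $S$ have mass bounded below, and by (1), $y_\gamma$ approaches $\operatorname{conv}S$.

Differentiation gives $\frac d{d\gamma}(\gamma U)=\frac12\operatorname{tr}\Sigma$. Thus
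$$\gamma\dot U=\tfrac12\operatorname{tr}\Sigma-U\le-\tfrac12|v|^2 .\tag{19}$$
So $U$ decreases to a limit $\rho^2/2$, and $\int^\infty|v|^2\,d\gamma/\gamma<\infty$. By (18), $\operatorname{dist}(y,S)\to\rho$ and $\operatorname{tr}\Sigma+|v|^2\to\rho^2$. By (3), $H=\operatorname{tr}\Sigma+|v|^2/2$ also converges. Hence $|v|^2$ converges, and its limit must be zero.

Once $U<\Delta^2/8$, equations (18) and (19) trap the trajectory near one route, which it then reaches. This is an open condition on the seed, and it eventually holds whenever $\rho<\Delta/2$. If $\rho<\Delta/2$ on an entire segment, the route reached is therefore locally constant, hence constant.

**Part 2.** Apply Theorem 3 with $\Gamma=2^k$, $\delta=2^{-k}$ and each $\varepsilon=1/j$, $j\ge2$. By Borel–Cantelli, for almost every probe center and each $j$, the conclusions hold for all large $k$, with $N=O(k)$. The center has a positive density. By Fubini's theorem, almost every line parallel to $u$ is covered by probes with such centers.

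Fix a seed with $\rho>0$ on such a line, and a tolerance $\varepsilon'=1/j<\rho^2/4$. By Part 1, conclusions (a)–(c) hold outside a set of measure $O(\log\Gamma)$ in $[0,\Gamma]$. Every interval $[\gamma,2\gamma]$ with large $\gamma$ thus contains a time at which (c) holds with $N=O(\log\gamma)$. Monotonicity gives $\mathcal D_\gamma=O(\log\gamma)$ for all large $\gamma$. Now (5) and $\operatorname{tr}\Sigma\to\rho^2$ prove (6).

At a time where (a) holds, $\omega(1-\omega)D^2=\rho^2+O(\varepsilon')+o(1)$ and $D\le2$. For small $\varepsilon'$, both weights are therefore bounded below in terms of $\rho$. By (18), $|X-y_\gamma|\to\rho$ in posterior $L^2$, and the posterior mean is $y_\gamma+o(1)$. Up to errors $O_\rho(\varepsilon')+o(1)$, it follows that
$$(1-\omega)D=|x_+-y_\gamma|=\rho=|x_--y_\gamma|=\omega D .$$
Taking $\varepsilon'$ small in terms of $\varepsilon$ and $\rho$ lets us replace $(\omega,D,x_\pm)$ by $(\frac12,2\rho,y_\gamma\pm\rho n)$.

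**Part 3.** Put $\alpha=\Delta^2/100$. We first prove the following claim, uniformly over bounded sets of seeds. If $\operatorname{tr}\Sigma\le\alpha/2$ at a sufficiently late time, then the seed reaches the route whose support is nearest to $m$.

Let $e=2U-\operatorname{tr}\Sigma-|v|^2$. By (18), $0\le e=o(1)$. Equations (3) and (19) give
$$\operatorname{tr}\Sigma=2(H-U)+e,\qquad\frac{d(H-U)}{d\log\gamma}\le\frac e2 .$$
Thus $\operatorname{tr}\Sigma\le\alpha$ throughout the next interval of length $\log(2/\alpha)$ in $\log\gamma$. On that interval $\operatorname{dist}(m,S)\le\sqrt{\operatorname{tr}\Sigma}\le\Delta/10$, so $m$ stays near the same route. Initially $U\le1$, so (19) gives $U\le\alpha$ at the end. Then $|v|\le\sqrt{2\alpha}<\Delta/7$, and $y$ lies within $\Delta/4$ of that route. The trapping argument of Part 1 proves the claim.

Since $\Psi_{1/2}(\ell)=2\sinh(\ell/2)$,
$$\Lambda_{1/2}\big(\Psi_{1/2}^{-1}(s)\big)=\frac12\Big(1+\frac s{\sqrt{4+s^2}}\Big).$$
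The corresponding two-point law has total variance $4\rho^2/(4+s^2)$. Fix $s_1>0$ making this smaller than $\alpha/4$. The means of the two-point laws at $\pm s_1$ are then within $\Delta/20$ of $x_\pm$.

Apply Part 2 with a small tolerance $\varepsilon'$. Because $h\to0$, the seeds $z\pm s_1hu$ eventually reach $a$ and $b$. By (b) and the claim, their posterior means lie within $\Delta/10$ of $S_a$ and $S_b$. By (a), the points $x_\pm$ lie within $O(\varepsilon')$ of $S$. They therefore lie within $O(\varepsilon')$ of $S_a$ and $S_b$, respectively.

Up to errors that vanish with $\varepsilon'$, the two posterior clusters are thus the routes $a$ and $b$, and the within-route covariance is zero. The between-route covariance is then $\rho^2nn^\top$ up to such an error. Together with (b), this proves (7). ∎
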